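\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Om}{\mathcal{O}(m)}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hk}[1]{\tilde{\mathcal{H}}^{(k)}_{#1,\nu}}

\title{The sharp resolution of $k$-point invariant Hankel transforms\\ and a two-sample test of orthogonal equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two random symmetric positive definite $m\times m$ matrices are orthogonally equivalent in distribution if one fixed change of orthonormal basis turns the law of one into the law of the other. For $m\ge2$ the orthogonally invariant Hankel transform does not characterize this relation, and neither does its $k$-point analogue for any $k$. We determine how much is lost. If two laws with finite first moment have the same $k$-point transform, then after a change of basis their $1$-Wasserstein distance is at most $C_m/k$ times the first moment, with $C_m$ bounded by a polynomial in $m$. The order $1/k$ is optimal in every dimension $m\ge2$. It is also the optimal order in total variation for densities that are H\"older continuous in $L^1$ under changes of basis. Both upper bounds follow from a theorem on compact Lie groups acting isometrically on Banach spaces: two H\"older orbits in the unit ball with the same moments up to order $k$ lie within distance $O(1/k)$. We also give a permutation test of orthogonal equivalence that is valid when each block of $k$ observations is recorded in its own unknown basis. In that model no test has a better order of worst-case resolution.
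\end{abstract}

\section{Introduction}\label{sec:intro}

Random positive definite matrices occur as diffusion tensors in imaging and as realized covariances in finance, and several tests for their laws are now available. Hadjicosta and Richards \cite{HR} used Hankel transforms to test fit to the Wishart family. Luki\'c and Milo\v{s}evi\'c \cite{LM} used them for a two-sample test, following the univariate test of \cite{BK}. Later proposals rely on Laplace transforms \cite{Lukic} and on Wishart kernel estimators \cite{Ouimet}.

The entries of a matrix depend on a basis, so one often wants to compare laws up to a change of basis. The usual device is to average a transform or a kernel over the group \cite{HR,GMP,LM}. Averaging each observation separately discards all information about eigenvectors. Averaging $k$ observations jointly discards less. This paper asks how much less.

Such joint averages are known elsewhere as higher-order autocorrelations. All orders together determine the object up to the group \cite{AK,Gromov}. Order three suffices under nondegeneracy assumptions \cite{Kakarala,BBKNPW}, but no finite order suffices in general \cite{YI}; see also \cite{BNR,DC}. For laws with bounded support, the convergence rate of empirical measures \cite{FG} shows that order $k$ determines the law to within $O(k^{-2/(m(m+1))})$ in Wasserstein distance. The degree bounds of invariant theory \cite{Derksen} also have exponents that grow with the group, and exponentially large degrees do occur \cite{DM}. For Hilbert norms one can use the fact that the squared distance is a polynomial, in the spirit of \cite{Barvinok}, but the Wasserstein and total variation distances have no such property. We know of no earlier bound for these distances, without nondegeneracy assumptions, whose exponent is independent of the dimension.

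We now fix notation. Throughout, $m\ge2$, and $C$ denotes a positive absolute constant whose value may change. We write $X'$ for the transpose, $\|X\|_F$ for the Frobenius norm, $\etr(X)=e^{\tr X}$, and $X>0$ if $X$ is symmetric positive definite. Integrals over compact groups use the Haar probability measure. Fix a real $\nu>\frac12(m-2)$, let $A_\nu$ be the Bessel function of matrix argument and $\Gamma_m$ the multivariate gamma function, and put
\[
J_\nu=\Gamma_m\big(\nu+\tfrac{m+1}2\big)A_\nu,\qquad
dW(T)=\frac{(\det T)^\nu\etr(-T)}{\Gamma_m(\nu+\frac{m+1}2)}\,dT,\quad T>0 .
\]
Then $W$ is a Wishart probability measure, and $J_\nu(TX)$ is a continuous function of the eigenvalues of $TX$. For $T,X,Y,Z>0$ we have $|J_\nu(TX)|\le1$ and
\begin{align}
\int_{T>0}J_\nu(TX)\etr(T-TZ)\,dW(T)&=(\det Z)^{-\nu-(m+1)/2}\etr(-XZ^{-1}),\label{laplace}\\
\int_{T>0}J_\nu(TX)J_\nu(TY)\,dW(T)&=\etr(-X-Y)J_\nu(-XY).\label{weber}
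\end{align}
These facts are due to Herz \cite{Herz}; see also \cite{HR}.

\begin{definition}[\cite{LM}]
Random matrices $X,Y>0$ are \emph{orthogonally equivalent in distribution} if $X\overset{d}{=}P'YP$ for some nonrandom $P$ in the orthogonal group $\Om$.
\end{definition}

\begin{definition}
Let $\mathcal H_{X,\nu}(T)=E\,J_\nu(TX)$ be the Hankel transform of $X>0$. For $k\ge1$, the \emph{$k$-point invariant Hankel transform} of $X$ is
\[
\Hk X(T_1,\dots,T_k)=\int_{\Om}\prod_{i=1}^k\mathcal H_{X,\nu}(HT_iH')\,dH,\qquad T_1,\dots,T_k>0 .
\]
\end{definition}

For $k=1$ this is the orthogonally invariant transform of \cite{HR}. The next theorem says what it records.

\begin{theorem}\label{thm:unique}
Let $X_1,\dots,X_k$ be independent copies of $X>0$, let $Y_1,\dots,Y_k$ be independent copies of $Y>0$, and let $H$ be Haar distributed on $\Om$, independently of them. Then $\Hk X=\Hk Y$ if and only if
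\begin{equation}\label{deck}
(H'X_1H,\dots,H'X_kH)\overset d=(H'Y_1H,\dots,H'Y_kH).
\end{equation}
\end{theorem}

\begin{proof}
We have $\Hk X(T_1,\dots,T_k)=E\prod_iJ_\nu(T_iH'X_iH)$, so \eqref{deck} implies equality of the transforms. Conversely, multiply by $\prod_i\etr(T_i-T_iZ_i)$ and integrate against $W^{\otimes k}$. By \eqref{laplace} and Fubini's theorem, the transform determines $E\prod_i\etr(-H'X_iHZ_i^{-1})$ for all $Z_i>0$. This is the joint Laplace transform of the tuple, which determines its law.
\end{proof}

In particular, the one-point transform records only the law of the eigenvalues. Theorem 2 in the first arXiv version of \cite{LM} states that it characterizes orthogonal equivalence in distribution, and this is not correct. For example, let $X$ be Wishart with a nonscalar scale matrix and let $Y=H'XH$. The one-point transforms agree, but $EY$ is scalar and $EX$ is not. The later paper \cite{Lukic} describes that test as one of orthogonal invariance in distribution.

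To measure the distance from orthogonal equivalence, let $\mathcal W(X,Y)$ be the infimum of $E\|X-Y\|_F$ over all couplings, and set
\[
\rho_W(X,Y)=\inf_{P\in\Om}\mathcal W(X,P'YP),\qquad
\rho_1(X,Y)=\inf_{P\in\Om}\int|f_X(x)-f_Y(PxP')|\,dx .
\]
The second quantity is defined when $X$ and $Y$ have densities $f_X$ and $f_Y$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $k\ge1$, and let $X,Y>0$ be random $m\times m$ matrices with $\Hk X=\Hk Y$.
\begin{enumerate}
\item[(a)] If $E\|X\|_F<\infty$, then
\[
\rho_W(X,Y)\le\frac{Cm^8\log^2m}{k}\,E\|X\|_F .
\]
\item[(b)] Let $0<\beta\le1$ and $L\ge1$. If $X$ and $Y$ have densities that both satisfy
\begin{equation}\label{holderdens}
\int|f(PxP')-f(x)|\,dx\le L\|P-I\|_F^\beta\qquad\text{for all }P\in\Om,
\end{equation}
then
\[
\rho_1(X,Y)\le\frac{Cm^8\log^2(mL)}{\beta^2k}.
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm:lower} shows that the order $1/k$ cannot be improved in either part, for any $m\ge2$. It is the same order at which $k$ moments determine a law on an interval \cite{KV}. We do not claim that the power $m^8$ is optimal.

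Section \ref{sec:stat} defines a test based on the $k$-point transform. Section \ref{sec:asym} proves Theorem \ref{thm:main} through a general theorem on orbits of compact groups, and deduces consistency of the test. Section \ref{sec:power} contains the lower bounds, and Section \ref{sec:examples} gives applications to distance matrices and tensors.

\section{Test statistic}\label{sec:stat}

Let $X_{ai}$ and $Y_{bi}$, for $a\le n_1$, $b\le n_2$ and $i\le k$, be independent copies of $X$ and $Y$ respectively. We observe the blocks
\begin{equation}\label{model}
\mathbf X_a=(P_a'X_{a1}P_a,\dots,P_a'X_{ak}P_a),\qquad
\mathbf Y_b=(R_b'Y_{b1}R_b,\dots,R_b'Y_{bk}R_b),
\end{equation}
where $P_a,R_b\in\Om$ are unknown and nonrandom. Thus each subject or session may have its own basis. Two ordinary samples, cut into blocks of length $k$, are the case $P_a=R_b=I$. The null hypothesis is
\[
H_0:\ X\text{ and }Y\text{ are orthogonally equivalent in distribution.}
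\]

To a block $\mathbf x=(x_1,\dots,x_k)$ we attach the function
\[
\Psi_{\mathbf x}(T_1,\dots,T_k)=\int_{\Om}\prod_{i=1}^kJ_\nu(T_iH'x_iH)\,dH .
\]
It lies in the unit ball of $L^2=L^2(W^{\otimes k})$ and does not depend on the basis of the block. Since $E\Psi_{\mathbf X_a}=\Hk X$ and $E\Psi_{\mathbf Y_b}=\Hk Y$, we use the statistic
\[
I^{(k)}_{n_1,n_2}=\Big\|\frac1{n_1}\sum_{a=1}^{n_1}\Psi_{\mathbf X_a}-\frac1{n_2}\sum_{b=1}^{n_2}\Psi_{\mathbf Y_b}\Big\|_{L^2}^2 .
\]
By \eqref{weber} and invariance of the Haar measure,
\[
I^{(k)}_{n_1,n_2}=\frac1{n_1^2}\sum_{a,a'}\Phi(\mathbf X_a,\mathbf X_{a'})+\frac1{n_2^2}\sum_{b,b'}\Phi(\mathbf Y_b,\mathbf Y_{b'})-\frac2{n_1n_2}\sum_{a,b}\Phi(\mathbf X_a,\mathbf Y_b),
\]
where
\[
\Phi(\mathbf x,\mathbf y)=\int_{\Om}\prod_{i=1}^k\etr(-x_i-y_i)J_\nu(-x_iHy_iH')\,dH .
\]
This is a kernel two-sample statistic in the sense of \cite{Gretton}, and for $k=1$ it is the statistic of \cite{LM}.

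We calibrate it by permuting whole blocks. The $p$-value is the proportion of divisions of the pooled blocks into groups of sizes $n_1$ and $n_2$ whose statistic is at least the observed one. The test rejects when the $p$-value is at most $\alpha\in(0,1)$.

\section{Asymptotic properties of the transform and the test}\label{sec:asym}

Theorem \ref{thm:main} uses little that is special to matrices, so we work in a general setting. Let $G$ be a closed subgroup of $\Om$; every compact Lie group is of this form for some $m$. Let $G$ act by linear isometries on a real Banach space $\B$ with closed unit ball $\U$. A \emph{polynomial of degree at most $k$} on $\B$ is a finite linear combination of products of at most $k$ continuous linear functionals.

\begin{theorem}\label{thm:orbit}
Let $0<\beta\le1$, $L\ge1$ and $k\ge1$. Let $u,w\in\U$ satisfy
\[
\|gu-u\|\le L\|g-I\|_F^\beta,\qquad\|gw-w\|\le L\|g-I\|_F^\beta\qquad(g\in G).
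\]
Suppose that
\begin{equation}\label{moments}
\int_GF_1(gu)\cdots F_l(gu)\,dg=\int_GF_1(gw)\cdots F_l(gw)\,dg
\end{equation}
for all $l\le k$ and all $F_1,\dots,F_l$ in some family of continuous linear functionals that separates the points of $\B$. Then
\[
\min_{g\in G}\|u-gw\|\le\frac{Cm^8\log^2(mL)}{\beta^2k}.
\]
\end{theorem}

The idea is as follows. The translates of a positive polynomial concentrated near one point of an orbit act as a noisy measurement of position on that orbit. Equal moments force the outcome to have the same law, and the same posterior mean, on both orbits. That mean is then close to both. The main task is to reach accuracy $1/j$ with degree proportional to $j$, in an arbitrary norm and however degenerate the orbit is.

Put $d=m^2$. We say that $y\in\B$ has \emph{bandwidth} $b\ge1$ if $g\mapsto gy$ is the restriction to $G$ of a $\B$-valued polynomial of degree at most $b$ in the $d$ entries of $g$. In the next two lemmas, $y\in\U$ is nonzero and has bandwidth $b$, and
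\[
V(t)=\int_G\mathbf 1\{\|gy-y\|\le t\}\,dg,\qquad B=33(b+1)^{2d+1},\qquad\Lambda=d\log B .
\]
Note that $d\le B$, $d\le\Lambda$ and $\Lambda\le Cm^4\log(b+1)$. The span of the orbit $Gy$ has dimension $n\le(b+1)^d$. By Auerbach's lemma and the Hahn--Banach theorem, there are functionals $f_1,\dots,f_n$ of norm one on $\B$ such that
\begin{equation}\label{auerbach}
\|x\|\le\sum_{i=1}^n|f_i(x)|\qquad\text{for }x\in\operatorname{span}Gy .
\end{equation}
The first lemma is a covering estimate of a standard kind; compare \cite{YC}.

\begin{lemma}\label{lem:volume}
For $0<s\le t$ we have $V(t)\le(Bt/s)^dV(s)$.
\end{lemma}

\begin{proof}
Warren's theorem \cite[Theorem 3]{Warren} states that $\ell\ge d$ real polynomials of degree at most $b$ in $d$ variables have at most $(4eb\ell/d)^d$ sign patterns in $\{-1,1\}^\ell$. Listing each polynomial $d$ times gives the bound $(4eb\ell)^d$ for every $\ell\ge1$.

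Take a finite set of points of $Gy$ within distance $t$ of $y$, with mutual distances greater than $s$. For each $i$, choose an arithmetic progression of step $s/n$ that avoids the values of $f_i$ at these points. At most $3nt/s$ of its terms $c$ lie in $[f_i(y)-t,f_i(y)+t]$. By \eqref{auerbach}, any two of the points differ by more than $s/n$ in some $f_i$. They therefore give different sign patterns to the polynomials $g\mapsto f_i(gy)-c$, of which there are at most $3n^2t/s$. So the number of points is at most $(12ebn^2t/s)^d\le(Bt/s)^d$.

For a maximal such set, the balls of radius $s$ about its points cover the ball of radius $t$ about $y$ in $Gy$. Each has measure $V(s)$, because $G$ acts by isometries.
\end{proof}

\begin{lemma}\label{lem:peak}
For every integer $j\ge1$ there is a polynomial $Q$ of degree at most $C\Lambda^2j$, positive on $\U$, such that
\[
\int_GQ(gy)\,dg=1,\qquad\int_GQ(gy)\|gy-y\|\,dg\le\frac2j .
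\]
\end{lemma}

\begin{proof}
Write $\int Q$ for $\int_GQ(gy)\,dg$, write $\max Q$ for the maximum on $Gy$, and let $\varrho(x)=j\|x-y\|$. If $Q>0$ on $\U$ and $\log Q$ is $\ell j$-Lipschitz there, with $\ell\ge1$, then Lemma \ref{lem:volume} gives
\begin{equation}\label{lowermass}
\int Q\ge e^{-1}V\Big(\frac1{\ell j}\Big)\max Q\ge e^{-1-\Lambda}\ell^{-d}\,V(1/j)\max Q .
\end{equation}

\emph{Step 1: a weight with polynomial tails.} Let
\[
z(x)=\frac1{16n}\sum_{i=1}^nf_i(x-y)^2 .
\]
On $\U$ we have $0\le z\le\frac14$, and $\sqrt z$ is $\frac14$-Lipschitz. On $Gy$, \eqref{auerbach} gives $z(x)\ge\|x-y\|^2/(16n^2)$.

Let $\mathsf T_j$ be the Chebyshev polynomial and put $\tau=\mathsf T_j(1+2/j^2)$. Since $\mathsf T_j$ is convex on $[1,\infty)$ and $\mathsf T_j'(1)=j^2$, we have $\tau\ge3$. The function
\[
\phi(z)=\frac{\tau-\mathsf T_j(1-2z)}{(\tau-1)(1+j^2z)}
\]
is a polynomial, because the numerator vanishes at $z=-1/j^2$. It satisfies $\phi(0)=1$ and $0<\phi(z)\le2/(1+j^2z)$ on $[0,1]$. From $\mathsf T_j(1-2\xi^2)=\cos(2j\arcsin\xi)$ we get
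\[
\Big|\frac{\partial}{\partial\xi}\log\phi(\xi^2)\Big|\le\frac{2j}{\sqrt3}+j\le3j\qquad(0\le\xi\le\tfrac12).
\]

Set $\omega(x)=\phi(z(x))^d$. This polynomial has degree at most $2dj$, it is positive on $\U$, its logarithm is $dj$-Lipschitz there, and $\omega(y)=1$. On $Gy$ we have $\omega\le(32n^2)^d(1+\varrho^2)^{-d}\le B^d(1+\varrho^2)^{-d}$. Split the orbit into the sets $\{\varrho\le1\}$ and $\{2^{i-1}<\varrho\le2^i\}$, $i\ge1$. By Lemma \ref{lem:volume},
\begin{equation}\label{weight}
\int\omega(1+\varrho)\le B^d\Big(2+\sum_{i\ge1}2^{i+1}4^{-(i-1)d}(2^iB)^d\Big)V(1/j)\le e^{3\Lambda}V(1/j).
\end{equation}

\emph{Step 2: isolating one peak.} This step is a polynomial version of the halving argument that singles out some member of a finite set system by logarithmically many queries; logarithmic bounds for reconstruction under finite groups appear in \cite{ACKR}.

Start with $Q_0=\omega$. Suppose that $Q_t$ has been constructed and attains its maximum on $Gy$ at $x_+$. Stop if $Q_t(x)\le0.9\,Q_t(x_+)$ for all $x\in Gy$ with $\|x-x_+\|>1/j$. Otherwise choose $x_-\in Gy$ with
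\[
\|x_+-x_-\|>1/j,\qquad Q_t(x_-)>0.9\,Q_t(x_+).
\]
Choose a functional $F$ of norm one with $F(x_+-x_-)=\|x_+-x_-\|$, and put
\[
\xi(x)=\tfrac14F\big(x-\tfrac12(x_++x_-)\big).
\]
Then $|\xi|\le\frac12$ on $\U$, and $\xi(x_+)=-\xi(x_-)\in(\frac1{8j},\frac14]$. Let $l$ be the least odd positive integer with $l\arcsin\xi(x_+)\ge\pi/6$. Then $l\le7j$ and $l\arcsin\xi(x_+)<\pi/2$. Since $l$ is odd,
\[
q_\pm(x)=1\pm\tfrac12\sin\big(l\arcsin\xi(x)\big)
\]
agree on $\U$ with polynomials of degree $l$. On $\U$ they are at least $\frac12$ and have $3j$-Lipschitz logarithms. Moreover $q_++q_-=2$, $q_+(x_+)\ge\frac54$ and $q_-(x_-)\ge\frac54$.

At least one of $Q_tq_+$ and $Q_tq_-$ has integral at most $\int Q_t$. Call it $Q_{t+1}$. In either case
\[
\max Q_{t+1}\ge\tfrac54\cdot0.9\max Q_t=\tfrac98\max Q_t .
\]
After $t$ steps, $\max Q_t\ge(9/8)^t$, $\int Q_t\le\int\omega$, and $\log Q_t$ is $(d+3t)j$-Lipschitz. By \eqref{lowermass} and \eqref{weight},
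\[
(9/8)^t\le e^{1+4\Lambda}(d+3t)^d\le e^{6\Lambda}(1+3t/\Lambda)^\Lambda .
\]
The second inequality uses $d^d\le e^\Lambda$, $d\le\Lambda$, and the fact that $(1+3t/s)^s$ is nondecreasing in $s$. Taking $\Lambda$-th roots shows that $t\le C\Lambda$. So the process stops after at most $C\Lambda$ steps, a number that does not depend on $j$.

At the last step write $x_+=hy$ with $h\in G$, and put $p(x)=Q_t(hx)/Q_t(x_+)$. Then $p$ has degree at most $C\Lambda j$, it is positive on $\U$, and $\log p$ is $C\Lambda j$-Lipschitz there. Also $p(y)=1$, and $p\le0.9$ at all points of $Gy$ with $\varrho>1$.

\emph{Step 3: amplification.} Let $Q=\omega p^{\lceil\kappa\Lambda\rceil}$ with $\kappa\ge1$. Its degree and the Lipschitz constant of its logarithm are at most $C\kappa\Lambda^2j$, and $Q(y)=1$. Since $\Lambda\le B^2$, we have $\Lambda^{2d}\le e^{4\Lambda}$. Hence \eqref{lowermass} and \eqref{weight} give
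\[
\frac{\int Q\varrho\,\mathbf 1\{\varrho>1\}}{\int Q}\le0.9^{\kappa\Lambda}e^{1+4\Lambda}(C\kappa\Lambda^2)^d\le\big(0.9^\kappa e^9C\kappa\big)^\Lambda .
\]
This is at most $1$ for a large absolute constant $\kappa$. Then $\int Q\varrho\le2\int Q$, and it remains to divide $Q$ by $\int Q$.
\end{proof}

For $y=0$ the conclusion of Lemma \ref{lem:peak} holds with $Q=1$.

\begin{proof}[Proof of Theorem \ref{thm:orbit}]
Fix $F_2,\dots,F_l$ in \eqref{moments}. The vector $\int_GF_2(gu)\cdots F_l(gu)\,gu\,dg$ and its counterpart for $w$ agree on a separating family, so they are equal. Thus $F_1$ may be any continuous functional. Repeating this in each position shows that
\begin{equation}\label{poly}
\int_GQ(gu)\,dg=\int_GQ(gw)\,dg\qquad\text{for every polynomial $Q$ of degree at most $k$.}
\end{equation}
By the Hahn--Banach theorem we may replace $\B$ by the closed span of $Gu\cup Gw$. Then $g\mapsto gx$ is continuous for every $x\in\B$.

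\emph{Step 1: decomposition by bandwidth.} For $h\in G$ let $|h|=\|h-I\|_F/(2\sqrt m)\in[0,1]$. For an integer $b\ge1$, let $K_b$ be the probability density on $G$ proportional to
\[
(1-|h|^2)^b=\Big(\frac12+\frac{\tr h}{2m}\Big)^b .
\]
It is invariant under conjugation, so the operator $x\mapsto\int_GK_b(h)hx\,dh$ commutes with $G$. Its values have bandwidth $b$, because $g\int K_b(h)hx\,dh=\int K_b(g'h)hx\,dh$.

In the norm $\|\cdot\|_F/(2\sqrt m)$, the group $G$ lies in a $d$-dimensional ball of radius $\frac12$. For $0<t\le1$ it is therefore covered by at most $(2/t)^d$ balls of radius $t$ centred in $G$. So $\{|h|\le t\}$ has Haar measure at least $(t/2)^d$. If $b\ge8d/t^3$, it follows that
\[
\int_{|h|>t}K_b(h)\,dh\le\Big(\frac4t\Big)^d\Big(\frac{1-t^2}{1-t^2/4}\Big)^b\le e^{4d/t-3bt^2/4}\le e^{-2/t}\le\frac t2 .
\]

For $i\ge1$ take $t_i=(4^{i+1}\sqrt m\,L)^{-1/\beta}$ and $b_i=\lceil8d/t_i^3\rceil$. Let $S_i$ be the operator given by $K_{b_i}$, and let $S_0=0$. For $x\in\{u,w\}$ and $i\ge1$,
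\[
\|x-S_ix\|\le2\sqrt m\,Lt_i^\beta+t_i\le4^{-i},\qquad\log(b_i+1)\le C\beta^{-1}i\log(mL).
\]
The bound $\|x-S_ix\|\le4^{-i}$ also holds for $i=0$. Put $D_i=\frac154^i(S_i-S_{i-1})$. Then $D_iu$ and $D_iw$ belong to $\U$ and have bandwidth $b_i$.

\emph{Step 2: a common measurement.} Let $r\ge1$. For $1\le i\le r$, apply Lemma \ref{lem:peak} with $j=2^{r-i}$ to $D_iu$ and to $D_iw$, and call the resulting polynomials $Q_i$ and $\bar Q_i$. For $\mathbf h=(h_1,\dots,h_r,\bar h_1,\dots,\bar h_r)\in G^{2r}$ define
\[
\Pi_{\mathbf h}(x)=\prod_{i=1}^rQ_i(h_i^{-1}D_ix)\,\bar Q_i(\bar h_i^{-1}D_ix).
\]
This polynomial is positive on $Gu\cup Gw$. Since $\sum_ii^22^{-i}$ converges, the sum of the degrees of its factors is at most $K2^r-1$, where
\[
K=Cm^8\beta^{-2}\log^2(mL).
\]
If $k<2K$, the theorem holds because $\|u-w\|\le2$. Otherwise let $r$ be the largest integer with $K2^r\le k$.

For $x\in Gu$ we have $\int_GQ_i(h^{-1}D_ix)\,dh=1$. By \eqref{poly} this also holds for $x\in Gw$. The same is true of $\bar Q_i$. Therefore $\Pi_{\mathbf h}(gu)$ and $\Pi_{\mathbf h}(gw)$ are both probability densities for $(g,\mathbf h)\in G\times G^{2r}$. Applying \eqref{poly} to $\Pi_{\mathbf h}$ and to its products with linear functionals gives
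\[
\int_G\Pi_{\mathbf h}(gu)\,dg=\int_G\Pi_{\mathbf h}(gw)\,dg,\qquad
\int_G\Pi_{\mathbf h}(gu)\,gu\,dg=\int_G\Pi_{\mathbf h}(gw)\,gw\,dg .
\]
So $\mathbf h$ has the same law under the two densities. Moreover, $E(gu\mid\mathbf h)$ under the first equals $E(gw\mid\mathbf h)$ under the second. Call this vector $c(\mathbf h)$.

\emph{Step 3: the posterior mean is close to both orbits.} Work under the first density. The pair $(g,h_i)$ has density $Q_i(h_i^{-1}gD_iu)$, so Lemma \ref{lem:peak} gives $E\|gD_iu-h_iD_iu\|\le2\cdot2^{i-r}$. For $\hat u(\mathbf h)=\sum_{i=1}^rh_i(S_i-S_{i-1})u$ we obtain
\[
E\|gu-\hat u(\mathbf h)\|\le4^{-r}+\sum_{i=1}^r5\cdot4^{-i}\cdot2\cdot2^{i-r}\le11\cdot2^{-r}.
\]
By Jensen's inequality, $E\|c(\mathbf h)-\hat u(\mathbf h)\|\le11\cdot2^{-r}$ as well. Hence the expected distance from $c(\mathbf h)$ to $Gu$ is at most $22\cdot2^{-r}$.

The same argument under the second density, with $\bar h_i$ in place of $h_i$, bounds the expected distance from $c(\mathbf h)$ to $Gw$. The law of $\mathbf h$ is the same in both cases. So the distance between the orbits is at most $44\cdot2^{-r}\le88K/k$.
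\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $G=\Om$, acting by conjugation. By Theorem \ref{thm:unique}, \eqref{deck} holds.

(a) By \eqref{deck}, $E\|X\|_F=E\|Y\|_F$; call this number $R$. Let $\mathrm{Lip}_0$ be the space of Lipschitz functions on the symmetric matrices that vanish at $0$, normed by the Lipschitz constant, and let $\B$ be its dual. Define $u(\varphi)=E\varphi(X)/R$ and $w(\varphi)=E\varphi(Y)/R$, so that $u,w\in\U$. By Kantorovich--Rubinstein duality, $\|u-gw\|=\mathcal W(X,gYg')/R$. Also
\[
\|gu-u\|\le E\|gXg'-X\|_F/R\le2\|g-I\|_F ,
\]
and likewise for $w$. Evaluations at elements of $\mathrm{Lip}_0$ separate the points of $\B$. For such functionals the left side of \eqref{moments} is $R^{-l}E\prod_{i\le l}\varphi_i(H'X_iH)$. The product is integrable, being bounded by a multiple of $\prod_i\|X_i\|_F$. So \eqref{moments} follows from \eqref{deck}, and Theorem \ref{thm:orbit} applies with $\beta=1$ and $L=2$.

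(b) Take $\B=L^1$, $u=f_X$ and $w=f_Y$. Conjugation preserves Lebesgue measure, so the action is isometric. Integrals against bounded measurable functions separate points, and for them \eqref{moments} follows from \eqref{deck}.
\end{proof}

We can now describe the behaviour of the test.

\begin{theorem}\label{thm:test}
In model \eqref{model}, the test of Section \ref{sec:stat} has level at most $\alpha$ under $H_0$, for all $n_1,n_2$ and all bases. For fixed $k$, its power tends to one as $n_1,n_2\to\infty$ whenever $\Hk X\ne\Hk Y$. In particular this holds if $X$ and $Y$ have finite first moments and $\rho_W(X,Y)$ exceeds the bound in Theorem \ref{thm:main}(a).
\end{theorem}

\begin{proof}
Under $H_0$ the $N=n_1+n_2$ functions $\Psi_{\mathbf X_a},\Psi_{\mathbf Y_b}$ are independent and identically distributed, so the permutation $p$-value is valid.

Call these functions $\Psi_1,\dots,\Psi_N$, let $\bar\Psi$ be their average, and put $\eta=1/n_1+1/n_2$. The mean of the statistic over all divisions is
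\[
\frac\eta{N-1}\sum_{i=1}^N\|\Psi_i-\bar\Psi\|_{L^2}^2\le2\eta .
\]
By Markov's inequality the $p$-value is at most $2\eta/I^{(k)}_{n_1,n_2}$. If the transforms differ, then $\Delta=\|\Hk X-\Hk Y\|_{L^2}>0$, because they are continuous. The difference of the two empirical means has variance at most $\eta$ in $L^2$. Hence $I^{(k)}_{n_1,n_2}\ge\Delta^2/4$ with probability at least $1-4\eta/\Delta^2$. On this event the test rejects as soon as $\eta\le\alpha\Delta^2/8$. The last assertion follows from Theorem \ref{thm:main}(a).
\end{proof}

\section{Power study}\label{sec:power}

This study is analytical. We construct alternatives that are far from $H_0$ and have equal $k$-point transforms. They rest on a classical device: change the sign of a Fourier coefficient whose frequency takes part in no short additive relation. Related examples appear in \cite{YI,BNR,DC}.

\begin{theorem}\label{thm:lower}
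For every $k\ge1$ there are bounded random matrices $X,Y>0$ with $\Hk X=\Hk Y$ of each of the following kinds.
\begin{enumerate}
\item[(a)] For any $m\ge2$: $\rho_W(X,Y)\ge E\|X\|_F/(200k)$.
\item[(b)] For any $m\ge2$: the densities are smooth and satisfy \eqref{holderdens} with $L=L_m$ for all $\beta\in(0,1]$, and $\rho_1(X,Y)\ge c_m/k$. Here $L_m,c_m>0$ depend only on $m$.
\item[(c)] For $m=2$: the densities are smooth and $\rho_1(X,Y)\ge1/\pi$.
\end{enumerate}
\end{theorem}

Part (c) shows that a quantitative regularity condition cannot be omitted from Theorem \ref{thm:main}(b).

\begin{proof}
Let $q=k+1$ and
\[
e_\theta=\big(\cos\tfrac\theta2,\sin\tfrac\theta2,0,\dots,0\big)',\qquad x_\theta=\tfrac1mI+e_\theta e_\theta' .
\]
Rotations of the first coordinate plane shift $\theta$. We have $\|x_\theta\|_F\le2$ and $\|x_\theta-x_\psi\|_F=|e^{i\theta}-e^{i\psi}|/\sqrt2$.

Let $G_0$ be the group of block diagonal orthogonal matrices with blocks of sizes $1,1,m-2$. Suppose that $M$ is scalar on each of these blocks, with values at least $\gamma$ apart. Then for each $P\in\Om$ there is $S\in G_0$ with
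\begin{equation}\label{rigid}
\|P-S\|_F\le\frac2\gamma\|M-P'MP\|_F .
\end{equation}
Indeed, $\|M-P'MP\|_F=\|PM-MP\|_F\ge\gamma\|P-P_0\|_F$, where $P_0$ is the block diagonal part of $P$. A block diagonal orthogonal polar factor $S$ of $P_0$ is a nearest orthogonal matrix to $P_0$, so $\|P_0-S\|_F\le\|P_0-P\|_F$.

(a) Let $X=x_{\Theta_+}$ and $Y=x_{\Theta_-}$, where $\Theta_\pm$ have the densities
\[
p_\pm(\theta)=\frac1{2\pi}\Big(1+\frac12\cos\theta\pm\frac12\cos q\theta\Big)
\]
on the circle. Expand $\int\prod_{i\le k}p_\pm(\theta_i+t)\,dt$ in exponentials. A term survives only if its $k$ frequencies, taken from $\{0,\pm1,\pm q\}$, sum to zero. As $q>k$, the frequencies $q$ and $-q$ then occur equally often, so the term does not depend on the sign. Thus the laws of the two $k$-tuples agree after averaging over plane rotations, and hence after averaging over $\Om$. This gives $\Hk X=\Hk Y$.

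Both laws are invariant under $G_0$ and have mean $M=\frac1mI+\diag(\frac58,\frac38,0,\dots,0)$. Fix $P$ and let $\delta=\mathcal W(X,P'YP)$. Then $\|M-P'MP\|_F\le\delta$, and \eqref{rigid} gives $S\in G_0$ with $\|P-S\|_F\le8\delta$. Hence $\|P'x_\theta P-S'x_\theta S\|_F\le16\delta$ for all $\theta$, and $\mathcal W(X,Y)\le17\delta$.

On the other hand, $x_\theta\mapsto\cos q\theta$ is $\sqrt2q$-Lipschitz, and its expectations under the two laws differ by $\frac12$. Therefore
\[
\delta\ge\frac1{34\sqrt2\,q}\ge\frac1{100k}\ge\frac{E\|X\|_F}{200k}.
\]

(b) Let $f_0$ be a smooth density, invariant under $\mathcal O(2)\times\mathcal O(m-2)$ and supported within distance $1/(50m)$ of the circle $\{x_\theta\}$. On its support the angle $\theta(x)=\arg(x_{11}-x_{22}+2ix_{12})$ is smooth modulo $2\pi$, and $\|x-x_{\theta(x)}\|_F\le0.03$. Under $f_0$ this angle is uniform. Let $X$ and $Y$ have the densities
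\[
f_\pm(x)=f_0(x)\Big(1+\frac12\cos\theta(x)\pm\frac1{2q}\cos q\theta(x)\Big).
\]
The transforms agree as in (a). The supports and gradients of $f_\pm$ are bounded independently of $q$, which gives \eqref{holderdens} for $\beta=1$. Since $\|P-I\|_F\le2\sqrt m$, it holds for all $\beta\in(0,1]$ with one constant $L_m$.

Under plane rotations the entries of $x$ have frequencies of modulus at most one in $\theta$, so $f_+$ and $f_-$ have the same mean $M$. Both densities are $G_0$-invariant, so $M$ is scalar on the blocks. It lies within $0.03$ of the mean in (a), so \eqref{rigid} applies with $\gamma=\frac18$.

Let $\delta=\int|f_+(x)-f_-(PxP')|\,dx$. The supports lie in $\{\|x\|_F\le3\}$, so $\|M-P'MP\|_F\le3\delta$, and $P$ is within $48\delta$ of $G_0$. By \eqref{holderdens} with $\beta=1$,
\[
\frac2{\pi q}=\int|f_+-f_-|\le(1+48L_m)\delta .
\]

(c) Let $r$ be a large integer and put $b=k(2r)^k$. Choose $q_1,\dots,q_r\in\{1,\dots,b\}$ with no integer relation $\sum_la_lq_l=0$ for which $0<\sum_l|a_l|\le k$. This can be done one number at a time, since at most $k(2r-1)^k<b$ values are forbidden at each step.

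Let $\psi_1,\dots,\psi_r$ be smooth $\mathcal O(2)$-invariant densities with disjoint compact supports, consisting of nonscalar positive definite matrices. For $\varepsilon\in\{-1,1\}^r$ put
\[
f_\varepsilon(x)=\frac1r\sum_{l=1}^r\psi_l(x)\big(1+\varepsilon_l\cos q_l\theta(x)\big).
\]
As in (a), the $k$-point transform does not depend on $\varepsilon$. Each $f_\varepsilon$ is even in $\theta$, so its conjugates are obtained by shifting $\theta$ by some $t$. The $L^1$ distance from $f_{(1,\dots,1)}$ to such a conjugate is
\[
\frac2{\pi r}\sum_{l=1}^r|1-\varepsilon_le^{iq_lt}|\ge\frac2\pi\big(1-s(t)\big),\qquad s(t)=\frac1r\sum_{l=1}^r\varepsilon_l\cos q_lt .
\]
Choose the signs independently and uniformly. By Hoeffding's inequality, the probability that $s\ge\frac14$ at one of $13b$ equally spaced points of the circle is at most $13be^{-r/32}$. This is less than one for large $r$. Since $s$ is $b$-Lipschitz, some choice of signs gives $s\le\frac12$ everywhere.
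\end{proof}

The limitation in (a) is shared by other tests.

\begin{corollary}\label{cor:notest}
Let $X,Y$ be the pair constructed for Theorem \ref{thm:lower}(a).
\begin{enumerate}
\item[(i)] In model \eqref{model}, suppose that a test of $H_0$ has level at most $\alpha$ for all bases. Then for every $n_1,n_2$ its power against $(X,Y)$ is at most $\alpha$ for some choice of bases.
\item[(ii)] Let $\vartheta(\cdot,\cdot)$ be the expectation of a two-sample $U$-statistic with a bounded measurable real kernel of degree $(k,k)$. If $\vartheta$ vanishes under $H_0$, then $\vartheta(X,P'YP)=0$ for some $P\in\Om$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Draw the bases independently from the Haar measure. By \eqref{deck}, the data then have the same law under $(X,Y)$ as under $(X,X)$. So the average power is at most $\alpha$.

(ii) As $P$ runs through the rotations of the first coordinate plane, $\vartheta(X,P'YP)$ is continuous, because $p_-$ is continuous. Its average equals that of $\vartheta(X,P'XP)$, which is zero. Hence it vanishes somewhere.
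\end{proof}

\section{Further examples}\label{sec:examples}

Our first example concerns interpoint distances. By Gromov's reconstruction theorem \cite{Gromov}, the laws of the distance matrices of samples of all sizes determine a metric measure space. For bounded Euclidean data, Theorem \ref{thm:orbit} gives a rate whose exponent does not depend on the dimension. Here $\mathcal W$ is formed with the Euclidean norm.

\begin{corollary}\label{cor:distances}
Let $\xi$ and $\zeta$ be random vectors in $\mathbb R^m$, each supported in some ball of radius $R$. Suppose that the matrix of pairwise distances of $k$ independent copies has the same law for $\xi$ as for $\zeta$. Then there is an isometry $\varphi$ of $\mathbb R^m$ with
\[
\mathcal W(\xi,\varphi(\zeta))\le\frac{Cm^8\log^2m}k\,R .
\]
\end{corollary}

\begin{proof}
We remove translations by means of the smallest enclosing ball, as in \cite{PRS}; see also \cite{BBE}. Translate both laws so that the smallest balls containing their supports are centred at $0$. Then $\mathcal W(\xi,\zeta)\le2R$, so we may assume $k\ge2m+2$.

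By Helly's theorem, the radius $r_0$ of the smallest ball is the essential supremum of the radius $r$ of the smallest ball containing $\xi_1,\dots,\xi_{m+1}$. Thus $r_0$ is the same for both laws. The centre $c$ of the latter ball lies in the convex hull of the sample points on its boundary. One of those points satisfies $\langle\xi_i-c,c\rangle\ge0$, and therefore $|c|^2\le r_0^2-r^2$.

Both $r$ and the Gram matrix of $(\xi_i-c)_{m+1<i\le k}$ are functions of the distance matrix. Condition on $r>r_0-\epsilon$, an event that is independent of $(\xi_i)_{i>m+1}$, and let $\epsilon\downarrow0$. It follows that the Gram matrix of $k-m-1$ independent copies has the same law for $\xi$ as for $\zeta$. A Gram matrix determines a tuple up to $\Om$, so the two tuples have the same law after a common Haar rotation. The proof of Theorem \ref{thm:main}(a) now applies to the action of $\Om$ on $\mathbb R^m$, with $k-m-1\ge k/2$ in place of $k$.
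\end{proof}

Our second example is a degree bound for approximate separation of orbits of tensors.

\begin{corollary}\label{cor:tensors}
Let $\B$ be a finite direct sum of tensor powers of $\mathbb R^m$ of orders at most $b$, where $b\ge1$, with any $\Om$-invariant norm. Let $G$ be a closed subgroup of $\Om$. If the $G$-orbits of $u,w\in\U$ are at distance at least $\epsilon>0$, then some $G$-invariant polynomial of degree at most $Cm^8\log^2(mb)/\epsilon$ takes different values at $u$ and $w$.
\end{corollary}

\begin{proof}
If $\det g=1$, write $g=e^A$ with $A$ skew-symmetric and $\|A\|_{\rm op}\le\frac\pi2\|g-I\|_F$. For a functional $F$ of norm one, $t\mapsto F(e^{tA}u)$ is bounded by $1$ on $\mathbb R$ and has exponential type at most $b\|A\|_{\rm op}$. Bernstein's inequality gives $\|gu-u\|\le2b\|g-I\|_F$. If $\det g=-1$, this holds because $\|g-I\|_F\ge2$. The same applies to $w$.

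The two sides of \eqref{moments} are the values at $u$ and $w$ of an invariant polynomial of degree at most $k$. The claim follows from Theorem \ref{thm:orbit} with $\beta=1$ and $L=2b$.
\end{proof}

Exact separation can require exponential degree, already for $b=3$. For a standard example, let the torus of block rotations with angles $\theta_1,\dots,\theta_r$ in $\mathcal O(2r)$ act on $\mathbb C^{r+1}$ through the angles
\[
\theta_1,\quad\theta_2-2\theta_1,\quad\dots,\quad\theta_r-2\theta_{r-1},\quad-2\theta_r .
\]
All integer relations among these are multiples of $(2^r,\dots,2,1)$. So $(1,\dots,1,1)$ and $(1,\dots,1,-1)$ lie in different orbits, yet they agree on all invariants of degree below $2^{r+1}-1$.

Some dependence on $m$ is necessary in Theorem \ref{thm:orbit}. Let the diagonal sign matrices $\diag(g_1,\dots,g_m)$ act on $\mathbb R^{m+1}$, with the maximum norm, through $g_1,\dots,g_m$ and $g_1\cdots g_m$. The vectors $(1,\dots,1,1)$ and $(1,\dots,1,-1)$ satisfy the hypotheses with $\beta=L=1$ and $k=m$, and their orbits are at distance $2$.

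\section*{Conclusion}

No invariant Hankel transform of finite order characterizes orthogonal equivalence in distribution. For laws with finite first moment, the $k$-point transform determines the equivalence class up to a relative $1$-Wasserstein error of order $1/k$, and this order is sharp in every fixed dimension $m\ge2$. The block permutation test attains this resolution as the number of blocks grows.

The results concern identifiability and consistency. We have not studied the power at moderate sample sizes or the numerical evaluation of the kernel $\Phi$. The best dependence on $m$ in Theorem \ref{thm:orbit} lies between the orders $m$ and $m^8\log^2m$ and remains open, as does the sharp rate for Wasserstein distances of order greater than one.

\end{document}
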